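\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\vep}{\varepsilon}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Risk measures for heavy tails]{Efficient calculation of risk measures for heavy tails -- optimal constants and uniformity in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hult and Svensson showed that importance sampling algorithms for tail probabilities can be reused to estimate Value-at-Risk and expected shortfall of a regularly varying loss. Their bounds hold in the limit of infinitely many samples, require extra conditions on the algorithm and, for expected shortfall, a tail index $\alpha>2$. We show that a bound $K$ on the relative second moment of the probability estimators is enough. For all $\alpha>1$, and uniformly in the sample size $N$, the best relative mean squared error that can be guaranteed for either risk measure is $(K-1)/(\alpha^2N)$ as the level $p$ tends to one. For a random walk with regularly varying steps we then construct an algorithm of linear cost whose relative mean squared error is at most $C(1-p)^a/N$, where $C$ and $a>0$ do not depend on the number of steps. This covers the Gaussian zone, the one-big-jump zone and the transition between them.
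\end{abstract}

\maketitle

\section{Introduction}

Capital requirements in finance and insurance are based on the far tail of a loss distribution. Plain simulation seldom visits that tail, and many importance sampling algorithms have been developed for estimating a small exceedance probability. A risk measure is a different target: the relevant threshold is unknown, and expected shortfall involves all thresholds beyond it. This paper determines how much of the efficiency for probabilities carries over to risk measures when the loss is heavy-tailed.

Let $X$ be a loss with distribution function $F$ and tail $\Fb=1-F$. For a level $p=1-\beta$, Value-at-Risk and expected shortfall are
\begin{align*}
 q_p=\inf\{x:\Fb(x)\le\beta\},\qquad \gamma_p=\frac1\beta\int_p^1q_s\,ds .
\end{align*}
Suppose that $\Fb$ is regularly varying with index $-\alpha$ and that an asymptotic approximation of it is known. Suppose also that for each threshold $y$ there is a sampling measure $\nu_y$, with likelihood ratio $w_y$, such that
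\begin{align}\label{eq:K}
 \limsup_{y\to\infty}\frac{E_{\nu_y}w_y^2I\{X>y\}}{\Fb(y)^2}\le K<\infty .
\end{align}
\citet[Propositions 4.1, 4.2 and 4.4]{HS} apply the quantile estimator of \citet{G96} with one such measure. They first let the sample size $N$ tend to infinity, and then bound the relative variance in the central limit theorem as $p\to1$. In addition to \eqref{eq:K} they assume that the same ratio, with $I\{X>cy\}$ in the numerator, has upper limit at most $\varphi(c)$ for all $c\ge c_0$, where $c_0<1$ and $\varphi$ is a suitable function. Their bound for Value-at-Risk is $(\varphi(1)-1)/\alpha^2$. For expected shortfall they need $\alpha>2$, and with $\varphi(c)=Kc^{-\alpha}$ their bound is
\begin{align}\label{eq:HS}
 \frac1{\alpha^2}\Big(\frac{2K(\alpha-1)}{\alpha-2}-1\Big).
\end{align}
They apply these results to a random walk with a fixed number of steps.

We improve this in two ways. The first concerns the general problem. For an estimator $\hat r$ of $r_p\in\{q_p,\gamma_p\}$ that uses $N$ samples, put
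\begin{align}\label{eq:risk}
 \mathcal R(\hat r)=\limsup_{p\to1}\ \sup_{N\ge1}\ N\,E\Big(\frac{\hat r}{r_p}-1\Big)^2 .
\end{align}
This criterion includes the bias and covers all sample sizes at once. Theorems \ref{thm:var}, \ref{thm:es} and \ref{thm:lower} show that the best value of $\mathcal R$ that \eqref{eq:K} can guarantee is exactly
\begin{align*}
 \frac{K-1}{\alpha^2},
\end{align*}
for Value-at-Risk when $\alpha>0$ and for expected shortfall when $\alpha>1$. The function $\varphi$ is not needed. In particular, vanishing relative error ($K=1$) passes from probabilities to expected shortfall, whereas \eqref{eq:HS} equals $1/(\alpha(\alpha-2))$ in that case.

The second improvement concerns a centered random walk $X=Z_1+\dots+Z_n$ with regularly varying steps, $\alpha>1$. Theorem \ref{thm:main} gives estimators with cost $O(n)$ per sample and constants $a>0$, $C$ and $p_0<1$ such that
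\begin{align}\label{eq:intro}
 E\Big(\frac{\hat q}{q_p}-1\Big)^2+E\Big(\frac{\hat\gamma}{\gamma_p}-1\Big)^2\le\frac{C(1-p)^a}{N}
 \quad\text{for all } n\ge1,\ N\ge1,\ p\ge p_0 .
\end{align}

Large-sample properties of importance sampling estimators of risk measures have been studied further by \citet{SH10} and \citet{Ny17}. \citet{DM21} obtain logarithmic efficiency for a broad class of losses, and \citet{LKN24} treat long light-tailed sums. For heavy-tailed sums with fixed $n$, probability estimators with vanishing or nearly vanishing relative error are due to \citet{AK06}, \citet{DLW07}, \citet{J07} and \citet{HSa}. The first of these is analyzed by \citet{HK09}, who also treat stop-loss transforms, and by \citet{AK12}, who find its exact rate.

For growing $n$ the closest results are those of \citet{BL08} and \citet{MJB14}. The latter prove that the relative error for $P(X>x)$ vanishes, under somewhat weaker assumptions on the steps than ours, in the region $x>n^{1/(\alpha\wedge2)+\epsilon}$ where a single jump dominates. At a fixed level $p$ the quantile leaves this region as $n$ grows. When $\alpha\ge2$, a bound such as \eqref{eq:intro} must also cover the Gaussian zone and the transition in which both mechanisms contribute; see \citet{Na79}, \citet{Ro90} and \citet{BBY} for the tail asymptotics there. We know of no published importance sampling algorithm with bounded relative error throughout these zones.

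Section \ref{sec:emp} contains finite-sample bounds for the empirical risk measures. Section \ref{sec:rm} establishes the optimal constant, and Section \ref{sec:rw} is devoted to random walks. For Karamata's theorem and Potter's bounds we refer to \citet{BGT}.

\section{Empirical processes and importance sampling}\label{sec:emp}

For $k\in\{0,1\}$ write $\pi_k(x)=E(X-x)_+^k$, with the convention $y_+^0=I\{y>0\}$. Thus $\pi_0=\Fb$. If $\pi_1$ is finite, then by \citet{RU02}
\begin{align}\label{eq:RU}
 \gamma_p=\min_x\{x+\pi_1(x)/\beta\},\quad\text{and the minimum is attained at }q_p .
\end{align}

A sampling measure $\nu$ produces a pair $(X,W)$ with a weight $W\ge0$. We call it \emph{valid above $\lambda$} if $E_\nu W\phi(X)=E\phi(X)$ for all measurable $\phi\ge0$ that vanish on $(-\infty,\lambda]$. From $N$ independent pairs form
\begin{align*}
 \Fb_{\nu,N}(x)=\frac1N\sum_{i=1}^NW_iI\{X_i>x\},\qquad
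 \pi_{\nu,N}(x)=\frac1N\sum_{i=1}^NW_i(X_i-x)_+ .
\end{align*}
Given a preliminary approximation $u_p>0$ of $q_p$ and $\vep\in(0,1/2]$, put
\begin{align}\label{eq:bracket}
 \lambda=(1-\vep)u_p,\qquad u=(1-\vep^2)u_p,\qquad u'=(1+\vep^2)u_p .
\end{align}
We use the ordinary empirical risk measures, with the quantile confined to $[u,u']$:
\begin{align}\label{eq:est}
 \hat q=u'\wedge\inf\{x\ge u:\Fb_{\nu,N}(x)\le\beta\},\qquad
 \hat\gamma=\hat q+\pi_{\nu,N}(\hat q)/\beta .
\end{align}

\begin{prop}\label{prop:finite}
Let $\nu$ be valid above $\lambda$, let $q_p\in[u,u']$, and put $B_k^2=E_\nu[W(X-\lambda)_+^k]^2$. The following hold for every $N\ge1$.
\begin{itemize}
\item[(i)] If $F$ has a density that is at least $f_*>0$ on $[u,u']$, then
\[ N E(\hat q-q_p)^2\le 9\big(B_0^2-\Fb(u')^2\big)/f_*^2 . \]
\item[(ii)] If $B_1<\infty$, then
\[ \beta\sqrt N\,\|\hat\gamma-\gamma_p\|_2\le\big(B_1^2-\pi_1(u')^2\big)^{1/2}+4\vep B_1 . \]
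\end{itemize}
\end{prop}

\begin{proof}
(i) Let $\mathcal E=\sup_{[u,u']}|\Fb_{\nu,N}-\Fb|$. If $\hat q<q_p$, then $\Fb_{\nu,N}(\hat q)\le\beta$ while $\Fb(\hat q)\ge\beta+f_*(q_p-\hat q)$. If $q_p\le x<\hat q$, then $\Fb_{\nu,N}(x)>\beta$ while $\Fb(x)\le\beta-f_*(x-q_p)$. Hence $f_*|\hat q-q_p|\le\mathcal E$.

Split $I\{X>x\}=I\{X>u'\}+I\{x<X\le u'\}$, and put
\[ a_1^2=\Var_\nu(WI\{X>u'\}),\qquad a_2^2=E_\nu W^2I\{u<X\le u'\}. \]
The first part contributes $a_1$ to $\sqrt N\|\mathcal E\|_2$. For the second part introduce independent random signs, which costs a factor $2$ \citep[Lemma 2.3.1]{VW96}. Given the sample, the symmetrized process consists of partial sums of independent symmetric variables, ordered by the $X_i$. By L\'evy's inequality the second moment of its maximum is at most twice that of the full sum. Therefore
\[ \sqrt N\|\mathcal E\|_2\le a_1+\sqrt8\,a_2\le3(a_1^2+a_2^2)^{1/2}\le3\big(B_0^2-\Fb(u')^2\big)^{1/2}. \]

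(ii) The function $x+\pi_{\nu,N}(x)/\beta$ is convex with right derivative $1-\Fb_{\nu,N}(x)/\beta$, so $\hat\gamma$ is its minimum over $[u,u']$. By \eqref{eq:RU},
\[ \beta|\hat\gamma-\gamma_p|\le\sup_{[u,u']}|\pi_{\nu,N}-\pi_1|
 \le|\pi_{\nu,N}(u')-\pi_1(u')|+\int_u^{u'}|\Fb_{\nu,N}-\Fb|\,dx . \]
The first term on the right has second moment at most $(B_1^2-\pi_1(u')^2)/N$. For $x\ge u$ we have $I\{X>x\}\le(X-\lambda)_+/(u-\lambda)$, so the integrand has $L^2$ norm at most $B_1/(\sqrt N(u-\lambda))$. Apply Minkowski's inequality and $(u'-u)/(u-\lambda)\le4\vep$.
\end{proof}

\section{Efficient calculation of risk measures in the heavy-tailed setting}\label{sec:rm}

We work under the three basic assumptions of \citet{HS}.
\begin{itemize}
\item[(A1)] $\Fb$ is regularly varying with index $-\alpha<0$.
\item[(A2)] A non-increasing function $U\sim\Fb$ is known.
\item[(A3)] We can sample pairs $(X,w_y)$ from measures $\nu_y$ that depend measurably on $y$, are valid above $y$, and satisfy \eqref{eq:K}.
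\end{itemize}
Take $u_p=\inf\{x:U(x)\le\beta\}$ and fix $\vep\in(0,1/2]$ in \eqref{eq:bracket}. By regular variation $u_p\sim q_p$ and $\Fb(q_p)\sim\beta$. In particular $q_p\in[u,u']$ when $p$ is close to $1$. In the next two subsections, constants depend only on $\alpha$ and $K$.

\subsection{Value-at-Risk}
For quantiles we also assume that $F$ has a density $f$ with
\begin{align}\label{eq:vM}
 xf(x)/\Fb(x)\to\alpha,\qquad x\to\infty,
\end{align}
a relation that is used in the proofs of \citet{HS} as well. The estimator consists of a pilot run and one Newton step. Let $N_0=\lfloor\vep N\rfloor$, and let $\tilde q$ be the quantile estimator \eqref{eq:est} based on $N_0$ samples from $\nu_\lambda$. If $N_0=0$, put $\tilde q=u_p$. Let $\widehat T$ be the average of $w_{\tilde q}I\{X>\tilde q\}$ over $N-N_0$ new samples from $\nu_{\tilde q}$, and set
\[ q^*=\tilde q+\frac{\tilde q}{\alpha}\Big(\frac{\widehat T}{\beta}-1\Big). \]

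\begin{thm}\label{thm:var}
Under {\rm(A1)--(A3)} and \eqref{eq:vM}, $\mathcal R(q^*)\le(K-1)/\alpha^2+C\vep$.
\end{thm}

\begin{proof}
When $p$ is close enough to $1$, the three quantities $x/q_p$, $\Fb(x)/\beta$ and $xf(y)/(\alpha\beta)$ equal $1+O(\vep^2)$ for all $x,y\in[u,u']$. Moreover $B_0\le C\beta$. Proposition \ref{prop:finite}(i) gives $E(\tilde q/q_p-1)^2\le C/(\vep N)$, and this bound is trivial if $N_0=0$. The conditional bias is
\[ E[q^*\mid\tilde q]-q_p=\int_{q_p}^{\tilde q}\Big(1-\frac{\tilde qf(y)}{\alpha\beta}\Big)dy=O(\vep^2)|\tilde q-q_p| , \]
so its second moment is at most $C\vep^3q_p^2/N$. By \eqref{eq:K},
\[ \Var(q^*\mid\tilde q)\le\frac{(K-1+C\vep^2)\,q_p^2}{\alpha^2(1-\vep)N}. \]
Add the two bounds.
\end{proof}

\subsection{Expected shortfall}
One measure $\nu_\lambda$ is not enough here. Even the zero-variance measure $P(\cdot\mid X>\lambda)$ gives $W(X-q_p)_+$ infinite variance when $\alpha<2$. We therefore draw the threshold at random, a device used for copula models by \citet{ACH}. Let $\alpha>1$, draw $\Lambda$ from the density
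\[ g(y)=(\alpha-1)\lambda^{\alpha-1}y^{-\alpha},\qquad y>\lambda, \]
draw $(X,w_\Lambda)$ from $\nu_\Lambda$, and use the weight
\begin{align}\label{eq:W}
 W=\frac{w_\Lambda I\{X>\Lambda\}}{g(\Lambda)(X-\lambda)} .
\end{align}

\begin{thm}\label{thm:es}
Suppose {\rm(A1)--(A3)} hold with $\alpha>1$. Then the estimator $\hat\gamma$ in \eqref{eq:est}, with the weights \eqref{eq:W}, satisfies $\mathcal R(\hat\gamma)\le(K-1)/\alpha^2+C\vep$.
\end{thm}

\begin{proof}
If $\phi\ge0$ vanishes on $(-\infty,\lambda]$, then
\[ E_\nu W\phi(X)=\int_\lambda^\infty E\Big[\frac{\phi(X)}{X-\lambda};X>y\Big]dy=E\phi(X), \]
so the sampler is valid above $\lambda$. The function $\Fb(y)^2y^\alpha$ is regularly varying with index $-\alpha$. By \eqref{eq:K} and Karamata's theorem, as $p\to1$,
\[ B_1^2=\int_\lambda^\infty\frac{E_{\nu_y}w_y^2I\{X>y\}}{g(y)}\,dy
 \le(K+o(1))\Big(\frac{\lambda\Fb(\lambda)}{\alpha-1}\Big)^2=(K+o(1))\,\pi_1(\lambda)^2 . \]
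Karamata's theorem and \eqref{eq:RU} also give $\gamma_p\sim\alpha q_p/(\alpha-1)$ and $\pi_1(cu_p)/(\beta\gamma_p)\to c^{1-\alpha}/\alpha$ for $c>0$. Proposition \ref{prop:finite}(ii) now yields
\[ \alpha\,\mathcal R(\hat\gamma)^{1/2}\le\big(K(1-\vep)^{2-2\alpha}-(1+\vep^2)^{2-2\alpha}\big)^{1/2}+4\vep\sqrt K(1-\vep)^{1-\alpha}. \]
Squaring gives the claim.
\end{proof}

\subsection{Optimality of the constant}
By a \emph{procedure} we mean a rule that, given $p$, $N$, $U$ and $K$, observes $N$ pairs $(X,w_y)$ and returns a number. The thresholds $y$ may be chosen at random and may depend on earlier observations. Both estimators above are procedures.

We use the van Trees inequality \citep{GL95}. Consider a regular model indexed by a compact interval, with Fisher information at most $\mathcal I$. Let $\Pi$ be a prior with a smooth density that vanishes at the endpoints and has finite information $\mathcal I(\Pi)$. Then every estimator of a smooth function $r$ of the parameter has Bayes quadratic risk at least $(\int r'd\Pi)^2/(\mathcal I+\mathcal I(\Pi))$.

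\begin{thm}\label{thm:lower}
Let $K>1$ and $U(x)=x^{-\alpha}$. Let $\hat r$ be a procedure for Value-at-Risk $(\alpha>0)$ or for expected shortfall $(\alpha>1)$. Then there are $F$ and $(\nu_y)$ satisfying {\rm(A1)--(A3)} and \eqref{eq:vM} for which $\mathcal R(\hat r)\ge(K-1)/\alpha^2$.
\end{thm}

\begin{proof}
Let $\chi$ be smooth with values in $[0,1]$, supported in $(1,4)$ and equal to $1$ on $[2,3]$. Put $\chi_j(t)=\chi(4^{-j}t)$. For $\theta\in\Theta=\prod_{j\ge j_0}[-1/j,1/j]$ define
\[ \Fb_\theta(e^t)=\exp\Big(-\alpha t+\sum_j\theta_j\chi_j(t)\Big),\qquad t\ge0 . \]
The hazard rate of $\log X$ is $a_\theta(t)=\alpha-\sum_j\theta_j\chi_j'(t)$, and we choose $j_0$ so that $a_\theta\ge\alpha/2$. Then (A1), (A2) and \eqref{eq:vM} hold, and $\Fb_\theta\sim U$ uniformly in $\theta$.

Thresholds below $1$ are treated as $1$. Under $\nu_y$, let $X$ have its conditional law given $X>y$, and let $\Gamma$ be an independent gamma variable with mean $1$ and variance $K-1$. Put $w_y=\Fb_\theta(y)\Gamma$. This is the likelihood ratio on $\{X>y\}$ if, under the original measure, $\Gamma$ is independent of $X$ and has the size-biased gamma law. Thus (A3) holds.

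The information about $\theta_j$ in $w_y$ is $\chi_j(\log y)^2/(K-1)$. The score of $t=\log X$ is
\[ \chi_j(t)-\chi_j(\log y)-\chi_j'(t)/a_\theta(t)=O\big(4^{-j}(1+t-\log y)\big). \]
Since $a_\theta\ge\alpha/2$, its second moment is $O(16^{-j})$, uniformly in $y$ and $\theta$. The scores of successive observations are martingale differences. Hence any procedure collects information at most $N\{(K-1)^{-1}+C16^{-j}\}$ about $\theta_j$.

Take $1-p_j=\exp(-\frac52\alpha4^j)$. For large $j$ we have $\log q_{p_j}=\frac524^j+\theta_j/\alpha$. When $\alpha>1$, \eqref{eq:RU} gives
\[ \frac{\partial\gamma_{p_j}}{\partial\theta_j}=\frac1{1-p_j}\int_{q_{p_j}}^\infty\chi_j(\log x)\Fb_\theta(x)\,dx\sim\frac{\gamma_{p_j}}\alpha . \]
For both risk measures, therefore, $r_{p_j}(\theta)\sim r_{p_j}(0)$ and $\partial r_{p_j}/\partial\theta_j\sim r_{p_j}(0)/\alpha$ as $j\to\infty$, uniformly in $\theta$. Apply the van Trees inequality in the coordinate $\theta_j$ and let $N\to\infty$. This gives
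\begin{align}\label{eq:vT}
 \sup_{|\theta_j|\le1/j}\ \sup_NN E_\theta\big(\hat r/r_{p_j}-1\big)^2\ge\frac{K-1}{\alpha^2}-o(1),\qquad j\to\infty,
\end{align}
whatever the values of the other coordinates.

Suppose $\mathcal R(\hat r)<(K-1)/\alpha^2$ for every $\theta$. Then $\Theta$ is the union of the sets
\[ \Theta_m=\Big\{\theta:NE_\theta(\hat r/r_p-1)^2\le\frac{K-1}{\alpha^2}-\frac1m\text{ for all }N\text{ and all }p\ge1-\frac1m\Big\},\quad m\ge2 . \]
The likelihood and $r_p$ are continuous in the product topology, so these sets are closed by Fatou's lemma. By Baire's theorem some $\Theta_m$ has an interior point. It then contains a set in which all but finitely many coordinates are unrestricted, contradicting \eqref{eq:vT}.
\end{proof}

\section{Random walks with an arbitrary number of steps}\label{sec:rw}

Let $X=Z_1+\dots+Z_n$, where the steps are independent copies of a variable $Z$ with mean zero and density $f_Z$. The symbols $\Fb$, $f$, $\pi_k$, $q_p$ and $\gamma_p$ still refer to $X$, so they depend on $n$. We assume that $xf_Z(x)/\Fb_Z(x)\to\alpha>1$, and that one of the following holds.
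\begin{itemize}
\item[(a)] $P(Z<-x)=O(\Fb_Z(x))$ as $x\to\infty$.
\item[(b)] $E|Z|^\rho<\infty$ for some $\rho>2$.
\end{itemize}
Fix an integer $d$, with $d\ge\alpha+2$ in case (a) and $d\ge(\alpha+1)(\rho+1)/(\rho-2)$ in case (b). From now on $c$, $C$ and all implied constants depend only on $d$ and the law of $Z$. They do not depend on $n$.

\subsection{The sampling algorithm}
Fix a threshold $x>0$ and $k\in\{0,1\}$. The algorithm is designed to estimate $\pi_k(x)$. Put $\xi=Z/x$, $\xi_i=Z_i/x$ and
\[ V(x)=nE\min(\xi^2,1),\qquad \delta=n\Fb_Z(x)\le V(x). \]
We call $x$ \emph{admissible} if $V(x)\le v_0$, where $v_0$ is a sufficiently small constant. For admissible $x$, the number $\delta$ is small and $x$ is large. Define
\[ \ell=\log(1/\delta),\qquad b=\delta^{1/d},\qquad\eta=b^{1/7},\qquad\tau=\eta^3,\qquad\kappa=1/(640d^2). \]
A step is \emph{large} if $|\xi_i|>b$ and \emph{small} otherwise. Let $R$ be the number of large steps and $J$ the sum of the corresponding $\xi_i$. Let $\zeta$ have the law of $\xi$ given $|\xi|\le b$, and put $m=E\zeta$ and $v=nE\zeta^2$.

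\begin{lem}\label{lem:trunc}
For admissible $x$,
\[ n|m|\le Cb^2,\qquad v\le2V(x)\le1,\qquad V(x)\le v+Cb, \]
and $E[8^R;R\ge j]\le Cb^j$ for $1\le j\le4d$.
\end{lem}

\begin{proof}
We first show that
\begin{align}\label{eq:trunc}
 nE[|\xi|;|\xi|>b]\le Cb^2 .
\end{align}
Since $d>\alpha$, the number $bx\ge x\Fb_Z(x)^{1/d}$ is large. In case (a), Karamata's theorem and Potter's bound show that the left side of \eqref{eq:trunc} is at most $Cbn\Fb_Z(bx)\le Cb^{-\alpha}\delta\le Cb^2$. In case (b) it is at most $Cnx^{-\rho}b^{1-\rho}$. Here $n\le Cx^2$ because $V(x)\le1$, and $x^{-\alpha-1}\le\Fb_Z(x)\le\delta$. Hence $nx^{-\rho}\le C\delta^{(\rho-2)/(\alpha+1)}\le Cb^{\rho+1}$, which proves \eqref{eq:trunc}.

It follows that $nP(|\xi|>b)\le Cb$. Together with $E\xi=0$ this gives the first three claims. With $\varpi=P(|\xi|>b)$, the last expectation is at most $\binom nj(8\varpi)^j(1+7\varpi)^n\le Cb^j$.
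\end{proof}

Let $G$ be standard normal, and define
\begin{align*}
 h(t,s)&=E(s+\sqrt t\,G)_+^k+\delta^2, & H(y)&=h(\tau+v,\,y-1+\eta),\\
 Q(y)&=(H(y)+\eta)I\{y>\kappa\}, & A=A_k(x)&=H(0)+nEQ(\xi).
\end{align*}
The function $h$ is explicit in terms of the normal density and distribution function. The value $H(y)$ approximates the expected payoff when the large steps sum to $y$. The two terms of $A$ are the Gaussian contribution and the contribution of one big jump.

Clearly $H$ is increasing and $\delta^2\le H(y)\le C(1+y_+)^k$. Also $H(y)\ge c(1+y)^k$ for $y\ge2$. By regular variation and Karamata's theorem,
\begin{align}\label{eq:Q}
 nE[(1+\xi)^k;\xi>\kappa]\le C\delta,\qquad c\delta\le nEQ(\xi)\le C\delta,
\end{align}
and $Q(y)\ge c\eta(1+y)^k$ for $y>\kappa$.

Put $t_j=\tau+jv/n$. One sample is generated as follows.
\begin{itemize}
\item[1.] With probability $H(0)/A$, draw $\xi_1,\dots,\xi_n$ from their original law. Otherwise choose an index uniformly, draw that step from the law proportional to $Q(y)P(\xi\in dy)$, and draw the other steps from their original law. Keep only the large steps, and put $D=H(0)+\sum_iQ(\xi_i)$.
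\item[2.] Put $s=J-1+\eta$. For $j=n-R,\dots,1$, compute $\theta_j=\partial_s\log h(t_{j-1},s)$, draw $\zeta_j$ from the law
\[ \frac{1+\theta_jy}{1+\theta_jm}\,P(\zeta\in dy), \]
and add $\zeta_j$ to $s$.
\item[3.] Return
\[ X=x\Big(J+\sum_j\zeta_j\Big),\qquad W=\frac AD\prod_j\frac{1+\theta_jm}{1+\theta_j\zeta_j}. \]
\end{itemize}
Since $b<\kappa$, the variable $D$ depends only on the large steps, and step 1 has density $D/A$ with respect to their original law. Under the original law the small steps are, given the large ones, independent copies of $\zeta$. Lemma \ref{lem:h} below shows that $|\theta_j\zeta_j|\le\eta^5\le1/2$. So $W$ is the likelihood ratio, and the sampler is valid above every level.

The set-up consists of the three one-dimensional integrals $m$, $v$ and $EQ(\xi)$. A small step is generated by accepting a copy of $\zeta$ with probability $(1+\theta_j\zeta)/2$. The tilted large step is generated by rejection from the law proportional to $y^kP(\xi\in dy)$ on $(\kappa,\infty)$, and by \eqref{eq:Q} the acceptance probability is bounded below. If this law and that of $Z$ can be sampled at unit cost, as in the Pareto case, one sample has expected cost $O(n)$ whatever the threshold.

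Step 1 is a mixture of the kind used by \citet{DLW07} and \citet{MJB14}. Step 2 approximates the zero-variance kernel and is analyzed by a Lyapunov inequality, following the approach of \citet{BG08}. For light tails, state-dependent exponential tilting was developed by \citet{BLG09}. Here the tilt is linear, and the Lyapunov inequality comes from a Lindeberg-type comparison with Gaussian steps. The term $\delta^2$ in $h$ keeps the tilt bounded over the whole state space.

\subsection{The second moment}

\begin{lem}\label{lem:h}
Let $x$ be admissible.
\begin{itemize}
\item[(i)] For $\tau\le t\le2$, all $s$, and $j=1,2,3$, we have $|\partial_s^jh|\le(4\sqrt{\ell/t})^jh\le\eta^{-2j}h$.
\item[(ii)] For $y\le1/2$, we have $0\le H'(y)\le40\ell H(y)$.
\item[(iii)] For all $s$, we have $h(\tau,s-\eta)-2\delta^2\le s_+^k\le h(\tau,s+\eta)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $h=t^{k/2}\Psi(z)+\delta^2$, where $z=s/\sqrt t$ and $\Psi(z)=E(z+G)_+^k$. The ratio $|\Psi^{(j)}|/\Psi$ is continuous and bounded on $[0,\infty)$. By Mills' ratio it is asymptotic to $|z|^j$ as $z\to-\infty$. As $\ell$ is large, it is at most $(4\sqrt\ell)^j$ for $z\ge-3\sqrt\ell$. For $z<-3\sqrt\ell$ we have $t^{k/2}|\Psi^{(j)}(z)|\le Cz^2e^{-z^2/2}\le\delta^2$. This proves the first inequality in (i). The second holds because $t\ge\eta^3$ and $\ell=7d\log(1/\eta)$.

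For (ii) let $t=\tau+v$. If $t\ge1/(100\ell)$, use (i). Otherwise $s=y-1+\eta\le-2/5$ gives $z\le-4\sqrt\ell$ and $t^{-1/2}\le\frac52|z|$. Hence $H'(y)\le C|z|e^{-z^2/2}\le\delta^2\le H(y)$.

Part (iii) follows from the inequality $(y+y')_+^k\le y_+^k+(y')_+^k$ and the bound $E(\sqrt\tau G-\eta)_+^k\le e^{-1/(2\eta)}\le\delta^2$.
\end{proof}

\begin{lem}\label{lem:step}
Let $x$ be admissible, $1\le j\le n$, $s\in\mathbb R$ and $\theta=\partial_s\log h(t_{j-1},s)$. Then
\begin{align}
 &e^{-\eta}\le h(t_j,s)/h(t_{j-1},s)\le e^\eta,\label{eq:s0}\\
 &Eh(t_{j-1},s+\zeta)\ge e^{-C\eta/n}h(t_j,s),\label{eq:s1}\\
 &E\Big[\frac{1+\theta m}{1+\theta\zeta}\,h(t_{j-1},s+\zeta)^2\Big]\le e^{C\eta/n}h(t_j,s)^2 .\label{eq:s2}
\end{align}
\end{lem}

\begin{proof}
Write $h_0=h(t_{j-1},s)$, $a=\partial_s^2h(t_{j-1},s)/h_0$, and
\[ h(t_{j-1},s+y)=h_0\,(1+\theta y+\Delta(y)). \]
Lemma \ref{lem:h}(i) gives $|\theta|\le\eta^{-2}$, $|a|\le\eta^{-4}$ and $h(t_{j-1},s+y)\le e^{|y|/\eta^2}h_0$. By Taylor's formula,
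\[ |\Delta(y)-ay^2/2|\le\eta^{-6}|y|^3e^{|y|/\eta^2},\qquad y\in\mathbb R . \]
Recall that $|\zeta|\le b=\eta^7$, so that $v/n\le\eta^{14}$. Since $h(t_j,s)=Eh(t_{j-1},s+\sqrt{v/n}\,G)$, we get
\begin{align}\label{eq:gauss}
 h(t_j,s)/h_0=1+av/(2n)+O(\eta v/n).
\end{align}
This is $1+O(\eta^{10})$, which proves \eqref{eq:s0}. In the same way, using Lemma \ref{lem:trunc},
\[ E\Delta(\zeta)=av/(2n)+O(\eta/n),\qquad E\Delta(\zeta)^2\le C\eta^{-8}E\zeta^4=O(\eta/n),\qquad\theta m=O(\eta/n). \]
Thus $Eh(t_{j-1},s+\zeta)/h_0=1+av/(2n)+O(\eta/n)$, and \eqref{eq:s1} follows. The left side of \eqref{eq:s2}, divided by $h_0^2$, equals
\[ (1+\theta m)\Big(1+\theta m+2E\Delta(\zeta)+E\frac{\Delta(\zeta)^2}{1+\theta\zeta}\Big)=1+av/n+O(\eta/n). \]
By \eqref{eq:gauss}, $h(t_j,s)^2/h_0^2\ge1+av/n-C\eta/n$. This proves \eqref{eq:s2}.
\end{proof}

\begin{thm}\label{thm:second}
For all $n\ge1$, admissible $x$, $k\in\{0,1\}$ and $\omega\ge0$,
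\begin{align}
 E_\nu[W(X-x)_+^k]^2&\le(1+C\eta)\,(x^kA)^2,\label{eq:upper}\\
 \pi_k((1+\omega)x)&\ge(1-C(\eta+\omega)\ell)\,x^kA .\label{eq:lower}
\end{align}
In particular $\pi_k(x)=(1+O(\eta\ell))x^kA$, and the unbiased estimator $W(X-x)_+^k$ has relative variance $O(\eta\ell)$.
\end{thm}

\begin{proof}
At the end of step 2 we have $s=X/x-1+\eta$, so $(X/x-1)_+^k\le h(t_0,s)$ by Lemma \ref{lem:h}(iii). Condition on step 1 and apply \eqref{eq:s2} to each of the $n-R$ small steps. Then use \eqref{eq:s0} to pass from $t_{n-R}$ to $t_n=\tau+v$. This gives
\[ x^{-2k}E_\nu[W(X-x)_+^k]^2\le e^{C\eta}A\;E\Big[e^{2\eta R}\frac{H(J)^2}D\Big], \]
where the last expectation is under the original law. Let $M=\max_i\xi_i$. We split this expectation over five events.
\begin{itemize}
\item On $\{R=0\}$ we have $J=0$ and $D=H(0)$. The contribution is at most $H(0)$.
\item On $\{R=1,\,M>\kappa\}$ we have $H(J)^2/D\le Q(J)$. The contribution is at most $e^{2\eta}nEQ(\xi)$.
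\item On $\{R\ge2,\,M>\kappa\}$ we have $D\ge c\eta(1+M)^k$ and $H(J)\le CR(1+M)^k$. The integrand is at most $C\eta^{-1}8^R\sum_i(1+\xi_i)^kI\{\xi_i>\kappa\}$. In the $i$th term at least one other step is large. By independence, \eqref{eq:Q} and Lemma \ref{lem:trunc}, the contribution is at most $C\eta^{-1}\delta b\le C\eta\delta$.
\item On $\{1\le R<4d,\,M\le\kappa\}$ we have $J\le4d\kappa$. Lemma \ref{lem:h}(ii) gives $H(J)\le e^{160d\kappa\ell}H(0)=b^{-1/4}H(0)$. The contribution is at most $Cb^{1/2}H(0)\le C\eta H(0)$.
\item On $\{R\ge4d,\,M\le\kappa\}$ we have $H(J)\le CR$ and $D\ge\delta^2$. The contribution is at most $C\delta^{-2}b^{4d}=C\delta^2$.
\end{itemize}
Since $A\ge c\delta$, the total is at most $(1+C\eta)A$. This proves \eqref{eq:upper}.

For the lower bound put $\omega'=\omega+2\eta$. By Lemma \ref{lem:h}(iii), followed by \eqref{eq:s1} and \eqref{eq:s0} conditionally on the large steps,
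\[ x^{-k}\pi_k((1+\omega)x)\ge Eh(t_0,X/x-1-\omega-\eta)-2\delta^2\ge e^{-C\eta}E\big[e^{-\eta R}H(J-\omega')\big]-2\delta^2 . \]
Keep only the first two of the five events. As $P(R=0)\ge1-Cb$, the right side is at least
\[ (1-C\eta)\big\{H(-\omega')+nE[H(\xi-\omega');\xi>\kappa]\big\}-2\delta^2 . \]
Lemma \ref{lem:h}(ii) gives $H(-\omega')\ge(1-40\omega'\ell)H(0)$. Furthermore,
\[ nE[H(\xi)-H(\xi-\omega');\xi>\kappa]\le C\omega'\delta . \]
For $k=1$ this holds because $H'\le1$. For $k=0$ it holds because $\int(H(y)-H(y-\omega'))dy=\omega'$ and the density of $\xi$ on $(\kappa,\infty)$ is at most $C\delta/n$. Finally $\eta nP(\xi>\kappa)\le C\eta\delta$ and $\delta\le CA$, so \eqref{eq:lower} follows. The last assertion follows from $\omega=0$ and the Cauchy--Schwarz inequality.
\end{proof}

Every threshold with a small exceedance probability is admissible. To see this, take $k=0$ in Theorem \ref{thm:second}. For admissible $x$ it gives
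\begin{align}\label{eq:Flow}
 \Fb(x)\ge A_0(x)/2\ge c\big(\delta+P(G>v^{-1/2})\big).
\end{align}
The function $V$ decreases continuously from $n$ to $0$. Let $v_1\in(0,v_0]$ and let $x_1$ solve $V(x_1)=v_1$. By Lemma \ref{lem:trunc}, either $v\ge v_1/2$ or $Cb\ge v_1/2$ at $x_1$. So \eqref{eq:Flow} bounds $\Fb(x_1)$ below by a positive number that does not depend on $n$. By monotonicity,
\begin{align}\label{eq:adm}
 \Fb(x)\to0\quad\text{implies}\quad x>0\text{ eventually and }V(x)\to0,\quad\text{uniformly in }n .
\end{align}

\subsection{A lower bound for the density}
To convert errors in probabilities into errors in quantiles we need one side of \eqref{eq:vM}, uniformly in $n$. We use the version $f(x)=\liminf_{r\downarrow0}r^{-1}P(x<X\le x+r)$ of the density.

\begin{lem}\label{lem:hazard}
There is $\beta_0>0$ such that $xf(x)\ge c\Fb(x)$ for all $n$ and $x$ with $\Fb(x)\le\beta_0$.
\end{lem}

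\begin{proof}
Write $T=\Fb(x)$ and $L=\log(1/T)$. Limits are taken as $T\to0$ and are uniform in $n$. By \eqref{eq:adm} we may assume that $x$ is admissible. We prove two bounds,
\begin{align}\label{eq:two}
 xf(x)\ge c\delta\qquad\text{and}\qquad xf(x)\ge\tfrac12\big(T-C\delta-o(T)\big),
\end{align}
which together imply the claim.

By Lemma \ref{lem:trunc} and Chebyshev's inequality, with probability at least $1/2$ a given set of $n-1$ steps are all small and have a sum in $[-x/2,x/2]$. Also $f_Z\ge c\Fb_Z(x)/x$ on $[x/2,2x]$. Summing over the position of the single large step gives the first bound.

For the second bound we extract a uniform component from each small step. Choose $y_0$ so that $f_Z(y)\asymp\Fb_Z(y)/y$ for $y\ge y_0$. Then $f_Z$ varies by at most a constant factor on each interval $[y,2y]$ with $y\ge y_0$. Consider the intervals $I_j=(2^{-j-1}b,2^{-j}b]$, $j\ge0$, for which $2^{-j-1}bx\ge y_0$. They cover $(2y_0/x,b]$. On $I_j$ the law of $\zeta$ dominates $cP(\zeta\in I_j)$ times the uniform law. We may therefore write
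\[ \zeta=Y+\varsigma\Upsilon, \]
where $\Upsilon$ is uniform on $[-1,1]$ and independent of $(Y,\varsigma)$. With probability $cP(\zeta\in I_j)$ the pair $(Y,\varsigma)$ is the midpoint and half-length of $I_j$, and otherwise $\varsigma=0$. Thus $|Y|\le b$, $EY=m$ and $0\le\varsigma\le|\zeta|$.

For large $y$ we have $E[Z^2;2y_0<Z\le y]\ge cE[Z^2;|Z|\le y]$. This is clear if $EZ^2<\infty$. Otherwise (a) holds, the left side tends to infinity, and
\[ E[Z^2;|Z|\le y]\le2\int_0^yzP(|Z|>z)\,dz\le C+C\int_{2y_0}^yz^2f_Z(z)\,dz . \]
Taking $y=bx$ gives $E\varsigma^2\ge cE[\zeta^2;\zeta>2y_0/x]\ge c'E\zeta^2$. Hence, for a constant $c_1\in(0,1)$,
\[ nEY^2=v-nE\varsigma^2/3\le(1-c_1)v . \]

Decompose every small step in this way. Then $X/x=S+\sum\varsigma_i\Upsilon_i$, where $S=J+\sum Y_i$. Put $\sigma^2=\sum\varsigma_i^2/3$. We claim that
\begin{align}\label{eq:bad}
 P(S>1)+P(\sigma>1)\le C\delta+o(T).
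\end{align}
First, $P(J>c_1/8)\le P(R\ge d)+nP(\xi>c_1/(8d))\le C\delta$. Next, $n|m|\le c_1/8$, and Bernstein's inequality, applied conditionally on the large steps, gives
\[ P\Big(\sum Y_i>1-\frac{c_1}8\Big)\le\exp\Big(-\frac{1-c_1/2}{2(1-c_1)v+2b}\Big). \]
By \eqref{eq:Flow} we have $2v\le(1+o(1))/L$ and $b\le CT^{1/d}=o(1/L)$. Since $(1-c_1/2)/(1-c_1)>1$, the last probability is $o(T)$. Finally, $e^y\le1+2y$ on $[0,1]$, so
\[ P(\sigma>1)\le P\Big(\sum\zeta_i^2>3\Big)\le e^{-3/b^2}\Big(1+\frac{2v}{nb^2}\Big)^n\le e^{-1/b^2}=o(T). \]
This proves \eqref{eq:bad}.

Condition on everything except the $\Upsilon_i$. If $\sigma>0$, then $X/x$ has a log-concave density that is symmetric about $S$ and has variance $\sigma^2$. Any density with variance $\sigma^2$ has supremum at least $1/(\sqrt{12}\sigma)$. The hazard rate at $S$ is therefore at least $1/(\sqrt3\sigma)$, and by log-concavity it is non-decreasing. On $\{S\le1,\sigma\le1\}$ the conditional density at $1$ is thus at least half the conditional probability of $\{X>x\}$. If $\sigma=0$, that probability is zero. By Fatou's lemma,
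\[ xf(x)\ge\tfrac12P(X>x,\ S\le1,\ \sigma\le1). \]
With \eqref{eq:bad} this gives the second bound in \eqref{eq:two}.
\end{proof}

\subsection{Value-at-Risk and expected shortfall}
The function $A_0$ is continuous on the admissible half-line and tends to zero at infinity. At the left endpoint it is bounded below uniformly in $n$, by the argument leading to \eqref{eq:adm}. For small $\beta$ we may therefore let $u_p$ be the largest solution of $A_0(x)=\beta$. Put
\[ \delta_p=n\Fb_Z(u_p),\qquad\vep=\delta_p^{1/(21d)}, \]
and define $\lambda$, $u$ and $u'$ by \eqref{eq:bracket}. Compute $\hat q$ in \eqref{eq:est} from $N$ samples of the algorithm with $x=\lambda$ and $k=0$. Compute $\hat\gamma$ by \eqref{eq:est} from $N$ samples with $x=\lambda$ and $k=1$.

\begin{thm}\label{thm:main}
There are $p_0<1$ and $C,C'<\infty$, depending only on $d$ and the law of $Z$, such that for all $n\ge1$, $N\ge1$ and $p\ge p_0$,
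\[ E\Big(\frac{\hat q}{q_p}-1\Big)^2+E\Big(\frac{\hat\gamma}{\gamma_p}-1\Big)^2
 \le\frac{C\delta_p^{1/(22d)}}N\le\frac{C'(1-p)^{1/(22d)}}N . \]
\end{thm}

\begin{proof}
Let $\eta$ and $\ell$ be evaluated at $x=u_p$, so that $\vep=\eta^{1/3}$. By \eqref{eq:Q}, $\delta_p\le CA_0(u_p)=C\beta$, which gives the second inequality.

By Theorem \ref{thm:second}, $\Fb(u_p)=\beta(1+O(\eta\ell))$. Between $u_p$ and $q_p$ the tail is at most $2\beta$, so Lemma \ref{lem:hazard} gives
\[ c\,|\log(u_p/q_p)|\le|\log(\Fb(u_p)/\beta)|=O(\eta\ell)=o(\vep^2). \]
Hence $q_p\in[u,u']$ once $p_0$ is close enough to $1$.

By \eqref{eq:adm} and $V(\lambda)\le4V(u_p)$, the threshold $\lambda$ is admissible. By regular variation, the values of $\eta$ and $\ell$ at $\lambda$ are comparable to their values at $u_p$. Since $u'\le(1+4\vep)\lambda$, Theorem \ref{thm:second} with $x=\lambda$ and $\omega=4\vep$ yields
\begin{align}\label{eq:B}
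 B_k^2\le(1+C\vep\ell)\,\pi_k(u')^2,\qquad k=0,1 .
\end{align}

Take $k=0$. We have $\Fb(u')\le\beta\le\Fb(u)\le B_0$, so \eqref{eq:B} shows that $\beta/2\le\Fb\le2\beta$ on $[u,u']$. By Lemma \ref{lem:hazard}, $f\ge c\beta/q_p$ there. Proposition \ref{prop:finite}(i) and \eqref{eq:B} give $NE(\hat q-q_p)^2\le C\vep\ell\,q_p^2$.

Take $k=1$. Since $q_p>0$, \eqref{eq:RU} gives $\pi_1(u')\le\pi_1(q_p)\le\beta\gamma_p$. Proposition \ref{prop:finite}(ii) and \eqref{eq:B} give $NE(\hat\gamma-\gamma_p)^2\le C\vep\ell\,\gamma_p^2$.

It remains to note that $\vep\ell=\delta_p^{1/(21d)}\log(1/\delta_p)\le C\delta_p^{1/(22d)}$.
\end{proof}

\begin{rem}
If the steps have a positive mean, apply the theorem to the centered walk and add $nEZ$ to both estimates. This only reduces the relative errors. The theorem therefore covers Pareto steps of every index $\alpha>1$. These include the case $\alpha=2$, for which \citet{HS} report simulations of expected shortfall outside the scope of their theory.
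\end{rem}

\begin{rem}
The optimality statement of Theorem \ref{thm:lower} concerns the general problem, with $K>1$. In Theorem \ref{thm:main} the exponent $1/(22d)$ and the tuning constants were chosen to keep the proofs short. We do not claim that they are sharp, and the algorithm has not been tested numerically.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Arbenz et al.(2014)]{ACH}
P.~Arbenz, M.~Cambou and M.~Hofert. An importance sampling approach for copula models in insurance. arXiv:1403.4291, 2014.

\bibitem[Asmussen and Kortschak(2012)]{AK12}
S.~Asmussen and D.~Kortschak. On error rates in rare event simulation with heavy tails. \emph{Proc. Winter Simulation Conference}, 2012.

\bibitem[Asmussen and Kroese(2006)]{AK06}
S.~Asmussen and D.~P. Kroese. Improved algorithms for rare event simulation with heavy tails. \emph{Adv. Appl. Probab.} 38, 545--558, 2006.

\bibitem[Berger et al.(2023)]{BBY}
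Q.~Berger, M.~Birkner and L.~Yuan. Collective vs. individual behaviour for sums of i.i.d. random variables: appearance of the one-big-jump phenomenon. arXiv:2303.12505, 2023.

\bibitem[Bingham et al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Blanchet and Glynn(2008)]{BG08}
J.~Blanchet and P.~Glynn. Efficient rare-event simulation for the maximum of heavy-tailed random walks. \emph{Ann. Appl. Probab.} 18, 1351--1378, 2008.

\bibitem[Blanchet et al.(2009)]{BLG09}
J.~Blanchet, K.~Leder and P.~Glynn. Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2008}. Springer, 2009.

\bibitem[Blanchet and Liu(2008)]{BL08}
J.~Blanchet and J.~Liu. State-dependent importance sampling for regularly varying random walks. \emph{Adv. Appl. Probab.} 40, 1104--1128, 2008.

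\bibitem[Deo and Murthy(2021)]{DM21}
A.~Deo and K.~Murthy. Efficient black-box importance sampling for VaR and CVaR estimation. arXiv:2106.10236, 2021.

\bibitem[Dupuis et al.(2007)]{DLW07}
P.~Dupuis, K.~Leder and H.~Wang. Importance sampling for sums of random variables with regularly varying tails. \emph{ACM Trans. Model. Comput. Simul.} 17(3), 2007.

\bibitem[Gill and Levit(1995)]{GL95}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79, 1995.

\bibitem[Glynn(1996)]{G96}
P.~W. Glynn. Importance sampling for Monte Carlo estimation of quantiles. \emph{Proc. 2nd St. Petersburg Workshop on Simulation}, 180--185, 1996.

\bibitem[Hartinger and Kortschak(2009)]{HK09}
J.~Hartinger and D.~Kortschak. On the efficiency of the Asmussen--Kroese-estimator and its application to stop-loss transforms. \emph{Bl\"atter DGVFM} 30, 363--377, 2009.

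\bibitem[Hult and Svensson(2009a)]{HS}
H.~Hult and J.~Svensson. Efficient calculation of risk measures by importance sampling -- the heavy tailed case. arXiv:0909.3335, 2009.

\bibitem[Hult and Svensson(2009b)]{HSa}
H.~Hult and J.~Svensson. On importance sampling with mixtures for random walks with heavy tails. arXiv:0909.3333, 2009.

\bibitem[Juneja(2007)]{J07}
S.~Juneja. Estimating tail probabilities of heavy tailed distributions with asymptotically zero relative error. \emph{Queueing Syst.} 57, 115--127, 2007.

\bibitem[Li et al.(2024)]{LKN24}
Y.~Li, Z.~T. Kaplan and M.~K. Nakayama. Monte Carlo methods for economic capital. \emph{INFORMS J. Comput.} 36, 2024.

\bibitem[Murthy et al.(2014)]{MJB14}
K.~Murthy, S.~Juneja and J.~Blanchet. State-independent importance sampling for random walks with regularly varying increments. \emph{Stoch. Syst.} 4, 321--374, 2014.

\bibitem[Nagaev(1979)]{Na79}
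S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789, 1979.

\bibitem[Nyquist(2013)]{Ny17}
P.~Nyquist. Moderate deviations for importance sampling estimators of risk measures. arXiv:1306.6588, 2013.

\bibitem[Rockafellar and Uryasev(2002)]{RU02}
R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 1443--1471, 2002.

\bibitem[Rozovskii(1990)]{Ro90}
L.~V. Rozovskii. Probabilities of large deviations of sums of independent random variables with common distribution function in the domain of attraction of the normal law. \emph{Theory Probab. Appl.} 34, 625--644, 1990.

\bibitem[Sun and Hong(2010)]{SH10}
L.~Sun and L.~J. Hong. Asymptotic representations for importance-sampling estimators of value-at-risk and conditional value-at-risk. \emph{Oper. Res. Lett.} 38, 246--251, 2010.

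\bibitem[van der Vaart and Wellner(1996)]{VW96}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
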